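# Multimarginal Optimal Transport with Random Costs: A Closed-Form Solution for Many Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multimarginal optimal transport (MOT) between $m$ measures on $n$ points when the cost tensor has independent random entries. For fixed $n$, generic marginals bounded away from zero, and $m\to\infty$, we prove that the optimal cost is
$$(e^{-2}+o(1))\,m(n-1)\sqrt{2\pi V}\,e^{-H},$$
where $H$ and $V$ are the total entropy and varentropy of the marginals. We also obtain the cost and the entropy of the entropy regularized plan in closed form, for every regularization parameter of this order. Uniform marginals obey a different law, with constant $0.801\ldots$. As a consequence, accelerated alternating minimization with a modified rounding step reaches any fixed relative accuracy on generic instances in $O(m^{3/2})$ iterations.

## I. Introduction

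MOT asks for the cheapest joint law of $m$ random variables with prescribed marginals. It arises in barycenter computation, economics and density functional theory [2]. For marginals on $n$ points and a cost tensor $C$, it is the linear program
$$\mathrm{OPT}=\min\{\langle C,X\rangle:\ X\ge0\text{ has marginals }p_1,\dots,p_m\}.$$

Many solvers add an entropic penalty with a small weight $\gamma$. Tupitsa, Dvurechensky, Gasnikov and Uribe [1] take $\gamma=\varepsilon/(2m\ln n)$, run primal-dual accelerated alternating minimization (PD-AAM), and round the result. They reach additive accuracy $\varepsilon$ in $\widetilde O(m^2\sqrt n\,\|C\|_\infty/\varepsilon)$ iterations. Other first-order bounds appear in [3], [4].

The experiments in [1] draw both the marginals and the cost tensor at random. This suggests a question that we have not seen posed: *how large is the optimal cost of such an instance, and how much does the penalty increase it?* The answer determines which additive accuracies, and which values of $\gamma$, are meaningful on these instances.

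For $m=2$ and uniform marginals, this is the random assignment problem, where $n\,\mathrm{OPT}\to\pi^2/6$ [5]. For $m\ge3$, attention has gone to the integer assignment problem [6], [7], which is no longer equivalent to the linear program. For the linear program with uniform marginals and uniform costs, the Dyer–Frieze–McDiarmid inequality [8] gives $\mathbb E\,\mathrm{OPT}\le(m(n-1)+1)n^{-m}$. Results on random polytopes [9], [10] determine how many random entries are needed to support a plan, up to a factor of the order of the dimension. Sharp values are known for linear programs with independent constraint coefficients [11], [12]. In MOT the constraints are deterministic, and for generic marginals the useful entries lie in a large-deviation region of the tensor.

We answer the question when the number of marginals is large.

- We determine the asymptotics of OPT, including the constant, for generic and for uniform marginals (Theorem 8).
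- We compute the cost and the entropy along the regularization path (Theorem 9). The relative bias is about $\frac{\pi^2}{12}(\gamma/\mathrm{OPT})^2$ when $\gamma/\mathrm{OPT}$ is small, with no factor of $m$.
- We show that $O(m^{3/2})$ iterations of PD-AAM give any fixed relative accuracy (Theorem 10). Since OPT is exponentially small, the worst-case first-order bounds give an exponential iteration count at this accuracy.

Our main tools are the convex form [13] of Gordon's Gaussian min-max theorem, which builds on work of Stojnic, and the universality method of Montanari and Saeed [14].

Section II sets up the model. Section III solves a limiting problem and compares it with the dual of MOT. Section IV proves the main results, and Section V concludes.

## II. The Entropy Regularized MOT Problem with Random Costs

Tensor entries are indexed by $j=(j_1,\dots,j_m)\in[n]^m$. We write $p_k(X)$ for the $k$-th marginal, $H(X)=-\sum_jX_j\ln X_j$, and $\|\cdot\|$ for the Euclidean norm. For $\gamma\ge0$ consider
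$$\min_{X\ge0,\ p_k(X)=p_k\ \forall k}\ F(X):=\langle C,X\rangle-\gamma H(X).\tag{1}$$
For $\gamma>0$ the minimizer is denoted by $X_\gamma$.

Fix $n\ge2$ and a sequence $p_1,p_2,\dots$ of probability vectors whose entries are at least some $\delta>0$. The entries of $C$ are independent and nonnegative, with a fixed bounded density that tends to $1$ at $0$. The uniform law on $[0,1]$ and the standard exponential law are examples.

All limits are as $m\to\infty$, and "w.h.p." means with probability tending to one. The letter $K$ denotes positive constants independent of $m$, which may change from line to line.

Put $d=m(n-1)$, $P_j=\prod_kp_k(j_k)$, and
$$H_m=\sum_{k\le m}H(p_k),\qquad s_j=\ln P_j+H_m,\qquad V_m=\sigma^2=\sum_{k\le m}\operatorname{Var}_{p_k}(\ln p_k).$$
Under $P$, the variable $s_j$ is a sum of independent bounded centered terms, with variance $\sigma^2$. We treat two cases.

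**(G) Generic marginals:** for every $t\neq0$,
$$\limsup_{m}\ \frac1m\sum_{k\le m}\Big|\sum_ip_k(i)^{1+\mathrm it}\Big|<1.$$

**(U) Uniform marginals:** $p_k(i)=1/n$ for all $k,i$, so that $s_j=0$.

The averages in (G) are Lipschitz in $t$, uniformly in $m$. Hence (G) holds uniformly on compact sets not containing $0$. It also implies $V_m\ge m/K$ for large $m$, because the average is at least $1-t^2V_m/(2m)$.

Condition (G) holds almost surely if the $p_k$ are drawn independently from any density on the set of probability vectors with entries at least $\delta$. Indeed, a summand equals $1$ only if $t\ln(p_k(1)/p_k(2))\in2\pi\mathbb Z$, so the strong law of large numbers applies.

**Rescaling.** In case (G), let $Q=\sigma\sqrt{2\pi}\,P$ and let $\nu$ be Lebesgue measure. In case (U), let $Q=P$ and let $\nu$ be the unit mass at $0$. The number $\tau=d\,Q_je^{-s_j}$ does not depend on $j$ and is exponentially small:
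$$\tau=d\sqrt{2\pi V_m}\,e^{-H_m}\ \text{ in case (G)},\qquad \tau=d\,n^{-m}\ \text{ in case (U)}.$$
Set $c_j=C_j/\tau$, $x_j=dX_j$ and $\gamma=\bar\gamma\tau$. Here $\bar\gamma\ge0$ is fixed, and $\bar\gamma=0$ in case (U). The density of $c_j$ is at most $K\tau$. Therefore, for every $q\ge0$,
$$\mathbb E\,\frac1d\sum_jq(j,c_j)\le K\sum_jQ_je^{-s_j}\int_0^\infty q(j,c)\,dc.\tag{2}$$

Choose $a_k:[n]\to\mathbb R^{n-1}$ with mean zero and identity covariance under $p_k$. These functions are uniformly bounded. Let $A_j=(a_k(j_k))_{k\le m}\in\mathbb R^d$, a vector with $m$ blocks.

We have $s_j=\langle\ell,A_j\rangle$ for a vector $\ell$ with bounded blocks and $\|\ell\|=\sigma$. Let $\Pi$ be the orthogonal projector onto $\ell^\perp$, and put $B_j=\Pi A_j$. Define
$$f(x)=\frac1d\sum_j(c_jx_j+\bar\gamma x_j\ln x_j),\qquad \operatorname{res}(x)=\frac1d\sum_jx_j(1,s_j,B_j)-(1,0,0).$$
In case (U) the middle coordinate is omitted. On tensors of unit mass, $F(X)=\tau(f(x)-\bar\gamma\ln d)$. Thus (1) is equivalent to
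$$v_m=\min\{f(x):\ x\ge0,\ \operatorname{res}(x)=0\}.\tag{3}$$

Call $w\in\mathbb R^d$ *flat* if all its blocks satisfy $\|w_k\|\le m^{-1/4}$. Every $u$ with $\|u\|\le R$ splits as $u=u'+w$, where $u'$ is supported on a set $S$ of at most $R^2\sqrt m$ blocks, and $w$ is flat with $w_S=0$. In case (G), such a set satisfies $\|\ell_S\|/\sigma=O(m^{-1/4})$.

Write $\widehat P(u)=\sum_jP_je^{\mathrm i\langle u,A_j\rangle}=\prod_k\hat p_k(u_k)$. For $u'$ supported on $S$ and any $w$ of bounded norm,
$$\widehat P(u'+w)=\widehat P(u')e^{-\|w\|^2/2}+O\big(\|w_S\|+\max_k\|w_k\|\big).\tag{4}$$
To see this, delete $w_S$, using that $\widehat P$ is $1$-Lipschitz. Then expand each factor outside $S$ as $1-\|w_k\|^2/2+O(\|w_k\|^3)$.

The following lemma describes the entries with a given value of $s_j$. Part (b) is a joint version of Stone's local limit theorem [15].

**Lemma 1.**

*(a) There is a set $I_1\subset[m]$ of size at least $m/K$ with the following property. For every interval $I$ of length one and every $q_j\ge0$ depending only on $(j_k)_{k\in I_1}$,*
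$$\sum_{s_j\in I}Q_jq_j\le K\sum_jP_jq_j.$$
*Moreover, $\sum_{s_j\in I}Q_j\exp(\langle u,A_j\rangle^2/K)\le K$ whenever $\|u\|\le1$.*

*(b) For every fixed bounded interval $I$, uniformly over $u\in\ell^\perp$ with $\|u\|\le R$,*
$$\sum_{s_j\in I}Q_je^{\mathrm i\langle u,A_j\rangle}=\nu(I)\widehat P(u)+o(1).$$

*Proof.* In case (U), only Hoeffding's inequality is needed. Assume (G).

(a) Split $[m]$ into $I_1,I_2$ so that both corresponding parts of $s_j$ have variance $V_m/2+O(1)$. Both sets have size at least $m/K$. By the Berry–Esseen theorem, each part falls in any unit interval with probability at most $K/\sigma$. Conditioning on the coordinates in $I_1$ gives the first claim, and the same claim holds for $I_2$.

Split $\langle u,A_j\rangle=Y_1+Y_2$ accordingly. The second claim follows from Hoeffding's inequality and
$$e^{(Y_1+Y_2)^2/K}\le e^{4Y_1^2/K}+e^{4Y_2^2/K}.$$

(b) Apply the inequality $1-\cos(x+y)\ge\frac12(1-\cos x)-\frac12y^2$ to the difference of two independent copies of $a_k$. This gives
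$$1-|\hat p_k(u_k+t\ell_k)|^2\ge\tfrac12\big(1-|\hat p_k(t\ell_k)|^2\big)-\|u_k\|^2.$$
On any bounded range of $t$, we have $\sum_k(1-|\hat p_k(t\ell_k)|^2)\ge mt^2/K$ for large $m$. This follows from Taylor expansion near $0$, and from (G) elsewhere. On that range, therefore,
$$|\widehat P(u+t\ell)|^2\le e^{R^2-mt^2/K}.$$

For fixed $t$, split $u=u'+w$ and apply (4) to $w$ and to $w+t\ell/\sigma$. Since $\langle w,\ell\rangle/\sigma=-\langle u',\ell\rangle/\sigma=o(1)$, we get
$$\widehat P(u+t\ell/\sigma)=\widehat P(u)e^{-t^2/2}+o(1).$$

Let $q(s)=\int\hat q(t)e^{\mathrm its}dt$ be integrable, with $\hat q$ continuous and compactly supported. Dominated convergence gives, uniformly in $u$,
$$\sum_jQ_jq(s_j)e^{\mathrm i\langle u,A_j\rangle}=\sqrt{2\pi}\int\hat q(t/\sigma)\widehat P(u+t\ell/\sigma)\,dt=\widehat P(u)\int q(s)\,ds+o(1).$$
There are functions of this kind with $q^-\le\mathbf 1_I\le q^+$ and $\int(q^+-q^-)$ arbitrarily small [16]. Replacing $\mathbf 1_I$ by $q^-$ changes the sum by at most $\sum_jQ_j(q^+-q^-)(s_j)$. By the case $u=0$, this tends to $\int(q^+-q^-)$. ∎

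**The core.** Let $\mu=e^{-s}\nu(ds)\,dc$ on $\mathbb R\times\mathbb R_+$. Consider the entries with $(s_j,c_j)$ in a fixed box $\mathcal B=[-T,T]\times[0,T']$. When $T'=T$, we call this set the *core*.

By Lemma 1(b), the set $\{j:|s_j|\le T\}$ has $(1+o(1))\frac d\tau\int_{-T}^Te^{-s}d\nu$ elements. The number $M$ of entries in the box is binomial, so $M/d\to\mu(\mathcal B)$ in probability.

Given $M$, the indices are a uniform sample without replacement from an exponentially large set. Sampling with replacement changes their law by $o(1)$ in total variation. To prove that a property of these entries holds w.h.p., we may therefore assume the following:

- $M$ is deterministic, with $M/d\to\mu(\mathcal B)$.
- The data $(s_i,c_i,B_i)_{i\le M}$ are i.i.d.
- Each $c_i$ is independent of $(s_i,B_i)$ and is asymptotically uniform on $[0,T']$.

Let $\nu_T$ be the normalized restriction of $e^{-s}\nu$ to $[-T,T]$. By Lemma 1, the $B_i$ are uniformly sub-Gaussian and, uniformly over bounded $u\in\mathbb R^d$,
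$$\mathbb Ee^{\mathrm its_i+\mathrm i\langle u,B_i\rangle}=\hat\nu_T(t)\,\widehat P(\Pi u)+o(1).\tag{5}$$

## III. Analysis Based on the Gaussian Comparison Approach

Put $\psi_\eta(x)=\bar\gamma x\ln x+\eta x^2/2$. For $\eta>0$, let
$$h_\eta(y)=\max_{x\ge0}\{xy-\psi_\eta(x)\}.$$
This function is convex and nonnegative. The maximizer is $h_\eta'(y)$, and it lies in $[0,1+y_+/\eta]$.

Let $\Psi=\Gamma'/\Gamma$ be the digamma function, and define
$$\rho(\theta)=\frac{e^{-\theta\Psi(1-\theta)}}{\Gamma(1-\theta)},\qquad0\le\theta<1.$$
Then $(\ln\rho)'=\theta\Psi'(1-\theta)\ge\theta(1-\theta)^{-2}$. Hence $\theta\rho(\theta)$ increases from $0$ to $\infty$.

Let $\phi,\Phi$ be the standard normal density and distribution function. Let $a=0.6388\ldots$ be the unique root in $(0,1)$ of
$$a^3\Phi(a)=(1-a^2)\phi(a).\tag{6}$$

Below, $\int$ denotes integration in $(s,c,g)$ against $\mu\otimes N(0,1)$. Gaussian comparison will replace the constraints $\sum_jx_jB_j=0$ by the single condition $\int gx\ge(\int x^2)^{1/2}$. We first solve the optimality equations of the resulting problem.

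**Lemma 2.** *There are $\alpha_*\in\mathbb R$, $\beta_*>\bar\gamma$ and $r,\chi>0$ such that $y_*=\alpha_*+\beta_*s+rg-c$ and $x_*=h_\chi'(y_*)$ satisfy*
$$\int x_*=1,\qquad\int sx_*=0,\qquad\int gx_*=\Big(\int x_*^2\Big)^{1/2}=\frac r\chi.\tag{7}$$
*The number $v=\int(cx_*+\psi_0(x_*))$ equals $\alpha_*-\bar\gamma$. In case (U), $v=a^3/\phi(a)$. In case (G), writing $\bar\gamma=e^{-2}\theta\rho(\theta)$,*
$$v=e^{-2}\rho(\theta)+\bar\gamma\,\big(1+\Psi(1-\theta)\big).\tag{8}$$

*Proof.* Wherever $x_*>0$, we have
$$y_*=\bar\gamma(1+\ln x_*)+\chi x_*.\tag{9}$$
Multiplying by $x_*$ and integrating shows that (7) implies $v=\alpha_*-\bar\gamma$.

*Case (G).* Take
$$\beta_*=\chi=\beta:=e^{-2}\rho(\theta),\qquad r=\beta\sqrt{2(1-\theta)},\qquad\alpha_*=\beta\big(1+2\theta+\theta\Psi(1-\theta)\big).$$
Then $\bar\gamma=\theta\beta$. In the variables $(y_*,c,g)$, the measure of integration is the product of three factors:

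- $e^{\alpha_*/\beta+r^2/(2\beta^2)}e^{-y/\beta}dy$;
- the exponential law with mean $\beta$;
- the normal law $N(r/\beta,1)$.

By (9), for $t>0$ the set $\{x_*>t\}$ has measure
$$\beta e^{\alpha_*/\beta+1-2\theta}\,t^{-\theta}e^{-t}=\frac{t^{-\theta}e^{-t}}{\Gamma(1-\theta)}.$$
Integrating against $1$, $2t$ and $1+\ln t$ gives
$$\int x_*=1,\qquad\int x_*^2=2(1-\theta),\qquad\int x_*\ln x_*=1+\Psi(1-\theta).$$
The product structure gives $\int gx_*=r/\beta$ and $\int cx_*=\beta$. By (9),
$$\int y_*x_*=\theta\beta\big(2+\Psi(1-\theta)\big)+r^2/\beta.$$
Hence $\beta\int sx_*=\int y_*x_*-\alpha_*-r^2/\beta+\beta=0$. This proves (7) and (8).

*Case (U).* Let $N_q=\mathbb E(a+g)_+^q$. Then
$$N_1=a\Phi(a)+\phi(a),\qquad N_3=(a^3+3a)\Phi(a)+(a^2+2)\phi(a).$$
Equation (6) gives $N_3=3N_1$ and $N_1=\phi(a)/a^2$. Take $r=1/N_1$, $\alpha_*=ar$, $\chi=r^2N_2/2$ and $\beta_*=1$. Here $x_*=(y_*)_+/\chi$. Integration in $c$ and Gaussian integration by parts give
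$$\int x_*=\frac{r^2N_2}{2\chi}=1,\qquad\int x_*^2=\frac{r^3N_3}{3\chi^2}=\frac{r^2}{\chi^2},\qquad\int gx_*=\frac{r^2N_1}{\chi}=\frac r\chi.$$
Finally, $v=ar=a^3/\phi(a)$. ∎

### A. Universality of the Dual Problem

Fix $T,\eta>0$. For $z=(\alpha,\beta,u)$ put $y_j(z)=\alpha+\beta s_j+\langle u,B_j\rangle-c_j$. Restrict (3) to the core and add the penalty $\eta\|x\|^2/(2d)$. The dual objective, written for minimization, is
$$D(z)=\frac1d\sum_{i\le M}h_\eta(y_i(z))-\alpha.$$
Let $D^G$ be the same function with the $B_i$ replaced by independent standard Gaussian vectors $G_i$ in $\ell^\perp$.

**Lemma 3.** *Let $Z=\Theta\times\{u\in\mathbb R^d:\|u\|\le R\}$, where $\Theta\subset\mathbb R^2$ is a fixed compact convex set. Then $\min_ZD-\min_ZD^G\to0$ in probability.*

Step 2 of the proof follows the smoothing and polynomial approximation method of [14]. Directions that are not flat need not have Gaussian projections, and Step 3 handles them by convexity.

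*Proof.* Let $S$ have at most $R^2\sqrt m$ blocks, and let $u'$ be supported on $S$ with $\|u'\|\le R$. The associated *slice* $Z'$ is the convex set of points $(\alpha,\beta,u'+w)$ with $(\alpha,\beta)\in\Theta$, $w$ flat, $w_S=0$ and $\|w\|\le R$.

On $Z'$, define $\widetilde D$ by replacing $\langle u'+w,B_i\rangle$ with $\xi_i+\langle w,G_i\rangle$. Each $\xi_i$ is independent of everything else and has the law of $\langle u',A_j\rangle$ under $P$.

A matrix with $O(d)$ independent sub-Gaussian rows in $\mathbb R^d$ has expected squared operator norm $O(d)$ [17]. Since $h_\eta'$ grows at most linearly, the Lipschitz constants of $D$, $D^G$ and $\widetilde D$ on bounded sets have bounded expectations.

*Step 1: concentration.* Consider $d$ times the minimum of one of these functions over $Z$ or a slice. Inserting the $i$-th summand raises the minimum by an amount between $0$ and the value of that summand at the previous minimizer. That minimizer is independent of the $i$-th data point, so the upper bound is uniformly sub-exponential given the other data.

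The Doob martingale of the minimum therefore has conditionally sub-exponential increments. By Bernstein's inequality, each minimum is within $\epsilon$ of its mean, except with probability $2e^{-d/K_\epsilon}$.

*Step 2: replacement.* We show that, uniformly over slices,
$$\mathbb E\min_{Z'}D=\mathbb E\min_{Z'}\widetilde D+o(1).\tag{10}$$

Fix $q$ and take $q$ points $z^1,\dots,z^q$ of a slice. A fixed linear combination of their last components has the form $tu'+w$, with $w_S=0$ and all blocks of $w$ of size $O(m^{-1/4})$. Write $\Pi(tu'+w)=tu'+w'$. Then $\|w'-\Pi w\|$, $\|w'_S\|$ and $\max_k\|w'_k\|$ are all $O(m^{-1/4})$. By (4),
$$\widehat P(\Pi(tu'+w))=\widehat P(tu')e^{-\|\Pi w\|^2/2}+o(1).$$
Together with (5), this shows that the characteristic functions of $(y_i(z^1),\dots,y_i(z^q))$ in the two models differ by $o(1)$. Both families of laws are tight. By passing to subsequences, the expectations of any fixed bounded continuous function also differ by $o(1)$, uniformly in the slice and the points.

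Take an $\epsilon$-net $\mathcal N\subset Z'$ of size at most $(K/\epsilon)^{d+2}$. Replace the minimum of $D$ by
$$-\frac1{bd}\ln\sum_{z\in\mathcal N}e^{-bdD(z)},$$
and do the same for $\widetilde D$. The expected error is at most $K\epsilon+Kb^{-1}\ln(K/\epsilon)$.

Now exchange the $M$ summands one at a time. The $i$-th exchange changes the expectation by $(\mathbb E\ln Y-\mathbb E\ln\widetilde Y)/(bd)$. Here
$$Y=\sum_{z\in\mathcal N}\pi(z)e^{-bh_\eta(y_i(z))}\in(0,1],$$
$\widetilde Y$ is its counterpart in the second model, and the probability vector $\pi$ depends only on the other summands.

Condition on $\pi$. Expanding $Y^q$ and using the comparison above gives $\mathbb EY^q-\mathbb E\widetilde Y^q=o(1)$, uniformly in $\pi$. By Jensen's inequality,
$$0\le-\ln Y\le b\sum_z\pi(z)h_\eta(y_i(z)).$$
Thus $\ln Y$ has bounded second moment, and so does $\ln\widetilde Y$.

Truncate the logarithm near zero and approximate it uniformly by a polynomial. This gives $\mathbb E\ln Y-\mathbb E\ln\widetilde Y=o(1)$. The total change over all exchanges is $o(1)$, because $M=O(d)$. Letting $b\to\infty$ and then $\epsilon\to0$ proves (10).

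*Step 3: conclusion.* The minimizer of $D^G$ of least norm has its last component in $\ell^\perp$, with a rotation-invariant law. That component is flat w.h.p. Applying Steps 1 and 2 with $S=\emptyset$ gives $\min_ZD\le\min_ZD^G+\epsilon$ w.h.p.

For the other direction, $\min_{Z'}\widetilde D$ is a convex function of $(\xi_i)_i$, since it is a partial minimum of a jointly convex function. The $\xi_i$ are centered, so Jensen's inequality gives
$$\mathbb E\min_{Z'}\widetilde D\ge\mathbb E\min_ZD^G.$$
Let $S$ vary, and let $u'$ range over a $1/m$-net for each $S$. This gives $e^{O(\sqrt m\ln m)}$ slices, and every point of $Z$ is within $1/m$ of one of them. Steps 1 and 2, a union bound and the Lipschitz estimate give $\min_ZD\ge\min_ZD^G-\epsilon$ w.h.p. ∎

### B. Bounds for the Dual Value

We use the following form of the Gaussian min-max theorem [13, Theorem II.1 and (21)]. Let $\mathcal U\subset\ell^\perp$ and $\mathcal X\subset\mathbb R^M$ be compact convex sets, and let $\zeta$ be continuous and concave. Let $g\in\mathbb R^M$ and $G\in\ell^\perp$ be independent standard Gaussian vectors. Put
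$$\mathsf P=\min_{u\in\mathcal U}\max_{x\in\mathcal X}\Big\{\sum_ix_i\langle u,G_i\rangle+\zeta(x)\Big\},$$
$$\mathsf A=\min_{u\in\mathcal U}\max_{x\in\mathcal X}\big\{\|u\|\langle g,x\rangle+\|x\|\langle G,u\rangle+\zeta(x)\big\}.$$
Then, for every $t$,
$$\Pr(\mathsf P<t)\le2\Pr(\mathsf A\le t),\qquad\Pr(\mathsf P>t)\le2\Pr(\mathsf A\ge t).$$

**Lemma 4.** *Fix $\eta,\epsilon,R>0$.*

*(a) For every $T$, w.h.p. $\min_{\|u\|\le r}D(\alpha_*,\beta_*,u)\le-v+\epsilon$.*

*(b) For every sufficiently large $T$, w.h.p. $\min_{|\alpha|,|\beta|,\|u\|\le R}D\ge-v-\frac\eta2\int x_*^2-\epsilon$.*

*Proof.* By Lemma 3, it suffices to treat $D^G$. We apply the min-max theorem conditionally on $(s_i,c_i)_i$, with $\mathcal X=[0,d]^M$ and $\mathcal U$ a ball.

Put $x_i^*=x_*(s_i,c_i,g_i)$ and $y_i^*=y_*(s_i,c_i,g_i)$. W.h.p., $\mathcal X$ contains $x^*$. It also contains the maximizers defining all the $h_\eta(y_i(z))$, because $\max_i\|G_i\|\le2\sqrt d$ w.h.p. By the law of large numbers, $\|G\|/\sqrt d\to1$, and the sums below divided by $d$ converge to the corresponding integrals over $(s,c)\in\mathcal B$.

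(a) Take
$$\zeta(x)=\sum_i\big(x_i(\alpha_*+\beta_*s_i-c_i)-\psi_\eta(x_i)\big).$$
The minimum in question is then $\mathsf P/d-\alpha_*$ w.h.p. The integral of $x_*^2$ over $\mathcal B$ is strictly less than $r^2/\chi^2$. So w.h.p. $r\|G\|\ge\chi\|x^*\|$, and hence $r\|G\|\|x\|\ge\chi\langle x^*,x\rangle$ for every $x$. Choosing $u=-rG/\|G\|$ gives
$$\mathsf A\le\sum_i\max_{x\ge0}\big\{x(y_i^*-\chi x_i^*)-\psi_0(x)\big\}=\bar\gamma\sum_ix_i^*\le d(\bar\gamma+\epsilon/2).$$
The equality follows from (9) if $\bar\gamma>0$, and from $y_i^*\le\chi x_i^*$ if $\bar\gamma=0$. The claim follows because $v=\alpha_*-\bar\gamma$.

(b) Take
$$\zeta(x)=-\sum_i\big(c_ix_i+\psi_\eta(x_i)\big)-R\Big|\sum_ix_i-d\Big|-R\Big|\sum_is_ix_i\Big|.$$
The minimum in question is at least $\mathsf P/d$. Choosing $x=x^*$ gives
$$\mathsf A\ge\zeta(x^*)-R\,\big|\langle g,x^*\rangle-\|G\|\|x^*\|\big|.$$
Divide by $d$, let $m\to\infty$, and then let $T\to\infty$. By (7), the right side tends to $-v-\frac\eta2\int x_*^2$. ∎

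### C. Bound for the Primal Norm

To remove the penalty $\eta$, we must exclude cheap plans concentrated on a few entries. We use weighted sparsity, in the spirit of [18].

**Lemma 5.** *For every $\epsilon>0$ there is $K_0$ such that, with probability at least $1-\epsilon-o(1)$, every feasible $x$ with $f(x)\le v$ satisfies $\|x\|^2\le K_0d$.*

*Proof.* Put $\omega_j=1+c_j+|s_j|$. We first show that, for a small constant $\kappa>0$, w.h.p.
$$\sum_j\omega_j(\langle u,A_j\rangle-\omega_j)_+\le Kd\quad\text{for all }\|u\|\le1,\tag{11}$$
$$\Big\|\sum_{j\in J}b_jA_j\Big\|\ge\frac{\sqrt d}K\|b\|\quad\text{for all }b\in\mathbb R^J,\text{ whenever }\sum_{j\in J}\omega_j\le\kappa d.\tag{12}$$

The left side of (11) is convex in $u$. The unit ball lies in the convex hull of at most $5^d$ vectors of norm $2$. For one such vector $u$, put $Y_j=\langle u,A_j\rangle$. Then
$$e^{\kappa\omega_j(Y_j-\omega_j)_+}-1\le e^{\kappa Y_j^2/4+2Y_j-2\omega_j}.$$
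By (2) and Lemma 1(a), the expectations of the right side sum to at most $Kd$. The costs are independent, so the exponential moment of $\kappa$ times the left side of (11) is at most $e^{Kd}$. Markov's inequality and a union bound prove (11).

For (12), keep one coordinate of $A_j$ from each block in $I_1$. Call a $q$-tuple of indices *bad* if the resulting $|I_1|\times q$ matrix has least singular value below $\sqrt{|I_1|}/2$.

Under $P^{\otimes q}$, this matrix has independent bounded centered entries of variance one. For $q\le\kappa d$ and small $\kappa$, it is bad with probability at most $2e^{-d/K}$ [17, Theorem 5.39].

Bound the indicator of $\sum_J\omega_j\le\kappa d$ by $e^{2\kappa d}\prod_Je^{-2\omega_j}$, and apply (2) and Lemma 1(a) to each index. The expected number of bad sets with $\sum_J\omega_j\le\kappa d$ is at most
$$2e^{2\kappa d-d/K}\sum_{q\le\kappa d}\frac{(Kd)^q}{q!}\le2e^{2\kappa d-d/K}(eK/\kappa)^{\kappa d}.$$
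Here $K$ does not depend on $\kappa$, so the bound tends to zero for small $\kappa$. This proves (12).

Now let $x$ be feasible, and write $\operatorname{av}(q)=\frac1d\sum_jx_jq_j$. The set $J=\{j:\kappa x_j>\omega_j\}$ satisfies $\sum_J\omega_j\le\kappa d$. Outside $J$ we have $\sum_{j\notin J}x_j^2\le d\operatorname{av}(\omega)/\kappa$. By (11), for every unit $u$,
$$\sum_{j\notin J}x_j\langle u,A_j\rangle\le d\operatorname{av}(\omega)+Kd/\kappa.$$
Since $\sum_jx_jA_j=0$ and $\operatorname{av}(\omega)\ge1$, (12) yields
$$\|x\|\le K\sqrt d\,\operatorname{av}(\omega).\tag{13}$$

It remains to bound $\operatorname{av}(\omega)$. Fix a small $\lambda>0$ and put $q_j=e^{-2|s_j|-\lambda c_j}$. By (2) and Lemma 1(a), for $N\ge0$,
$$\mathbb E\,\frac1d\sum_j(s_j-N-\lambda c_j)_+^2\le\frac{Ke^{-N}}\lambda,\qquad\mathbb E\,\frac1d\sum_jq_j\le\frac K\lambda.$$
For large $N$, with probability at least $1-\epsilon$, these two normalized sums are at most $\lambda^2$ and $N$, respectively.

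Feasibility gives $\operatorname{av}(s)=0$. By Cauchy–Schwarz and (13),
$$\operatorname{av}(|s|)=2\operatorname{av}(s_+)\le2N+K\lambda\operatorname{av}(\omega).$$
The inequality $x\ln x\ge x\ln q-q$ gives
$$-\operatorname{av}(\ln x)\le2\operatorname{av}(|s|)+\lambda\operatorname{av}(c)+N.$$
If $f(x)\le v$, it follows that
$$\operatorname{av}(\omega)=1+f(x)-\bar\gamma\operatorname{av}(\ln x)+\operatorname{av}(|s|)\le1+v+KN+K\lambda\operatorname{av}(\omega),$$
with $K$ independent of $\lambda$ and $N$. Choose $\lambda\le1/(2K)$ and apply (13). ∎

### D. Projection on the Feasible Set and Bound for R

The rounding bound in [1] charges $\|C\|_\infty$ per unit of marginal error, which is exponentially larger than OPT. We repair the marginals using cheap entries only. The proof uses the small-ball method [19].

**Lemma 6.** *There are $T_0$ and $\kappa_0\in(0,1)$ such that the following holds w.h.p. Every $b\in\{0\}\times\mathbb R\times\ell^\perp$ with $\|b\|\le\kappa_0$ equals $\operatorname{res}(x^\circ)$ for some $x^\circ$ with entries in $[0,1]$, supported on the $O(d)$ indices with $|s_j|\le1$ and $c_j\le T_0$.*

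*Proof.* Work with the box $[-1,1]\times[0,T_0]$. We claim that there is $\kappa_0$, independent of $T_0$, such that for large $m$ and every unit $(\beta,u)\in\mathbb R\times\ell^\perp$,
$$\Pr\big(\beta s_i+\langle u,B_i\rangle\ge\kappa_0\big)\ge\kappa_0.$$
In case (U) we take $\beta=0$.

If the claim failed, a subsequence of these variables would converge in law to a nonpositive variable. By (5) and sub-Gaussianity, a further subsequence has limit $\beta s+\xi$. Here $s\sim\nu_1$, and $\xi$ is independent of $s$, centered, and has variance $1-\beta^2$. Such a sum is positive with positive probability, which is a contradiction.

By the Vapnik–Chervonenkis inequality, w.h.p. the empirical frequencies of all half-spaces are within $K\sqrt{d/M}$ of their probabilities, with $K$ absolute. For large $T_0$, each of the half-spaces above therefore contains at least $\kappa_0M/2\ge d$ of the points $(s_i,B_i)$.

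Give weight one to $d$ of these points. This shows that the compact convex set
$$\Big\{\frac1d\sum_ix_i(s_i,B_i):\ x\in[0,1]^M,\ \sum_ix_i=d\Big\}$$
has support function at least $\kappa_0$ in every unit direction. It therefore contains the ball of radius $\kappa_0$. ∎

**Lemma 7.** *There is a constant $R_0$ with the following property. On the event of Lemma 6, if $v_m\ge v-1$, then some $z=(\alpha,\beta,u)$ with $u\in\ell^\perp$ and $\|z\|\le R_0$ satisfies*
$$f(x)\ge v_m+\langle z,\operatorname{res}(x)\rangle\quad\text{for all }x\ge0.\tag{14}$$

*Proof.* The function $\mathcal V(b)=\min\{f(x):x\ge0,\ \operatorname{res}(x)=b\}$ is convex, and $\mathcal V(0)=v_m$.

Suppose $b=(b_0,b')$ has norm at most $\kappa_0/2$. Apply Lemma 6 to $(0,b'/(1+b_0))$ and multiply the resulting vector by $1+b_0$. This gives $\mathcal V(b)\le2(T_0+\bar\gamma)$.

Hence $\mathcal V$ has a subgradient $z$ at $0$, and it satisfies $\kappa_0\|z\|/2\le2(T_0+\bar\gamma)-v+1$. The subgradient inequality is (14). ∎

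## IV. Value and Complexity of Random Multimarginal OT

We now combine the estimates. In case (G), put
$$W_m=e^{-2}\,m(n-1)\sqrt{2\pi V_m}\;e^{-H_m}.$$

**Theorem 8.** *The value $v_m$ of (3) converges in probability to the number $v$ of Lemma 2. In particular, in probability,*
$$\frac{\mathrm{OPT}}{W_m}\to1\quad\text{in case (G)},\qquad\qquad\frac{\mathrm{OPT}}{m(n-1)\,n^{-m}}\to\frac{a^3}{\phi(a)}=0.801\ldots\quad\text{in case (U)}.$$

*Proof. Lower bound.* Fix $\epsilon>0$, take $K_0$ from Lemma 5, and set $\eta=\epsilon/K_0$. For a given $T$, let $z=(\alpha_*,\beta_*,u)$ be the minimizer of least norm in Lemma 4(a). It depends only on the core. We first show that the remaining entries contribute little to the dual objective at $z$.

Since $\bar\gamma<\beta_*$, we can choose $0<b_1<1/\beta_*<b_2$ with $b_2\bar\gamma\le1$. For $b\in\{b_1,b_2\}$ and all $y$, we have $h_\eta(y)\le Ke^{by}$. Indeed, $h_\eta$ grows at most quadratically. For $y\le0$ it is at most $\bar\gamma e^{y/\bar\gamma}$, or zero if $\bar\gamma=0$.

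Use $b_1$ when $s_j\ge0$ and $b_2$ when $s_j<0$. This gives
$$e^{-s_j}h_\eta(y_j(z))\le K\exp\big(-(|s_j|+c_j)/K+b_2|\langle u,B_j\rangle|\big).$$
Conditionally on the core, each remaining cost has density at most $K\tau$ for large $m$, and satisfies $\max(|s_j|,c_j)>T$. As in (2), Lemma 1(a) gives
$$\mathbb E\Big[\frac1d\sum_{j\notin\text{core}}h_\eta(y_j(z))\ \Big|\ \text{core}\Big]\le Ke^{-T/K},$$
with $K$ independent of $T$. Choose $T$ so that the right side is at most $\epsilon^2$.

By Markov's inequality and Lemma 4(a), with probability at least $1-\epsilon-o(1)$, every feasible $x$ satisfies
$$f(x)+\frac{\eta\|x\|^2}{2d}=\alpha_*+\frac1d\sum_j\big(\psi_\eta(x_j)-x_jy_j(z)\big)\ge\alpha_*-\frac1d\sum_jh_\eta(y_j(z))\ge v-2\epsilon.$$
By Lemma 5, $v_m\ge v-3\epsilon$ with probability at least $1-2\epsilon-o(1)$. Since $\epsilon$ is arbitrary, this proves the lower bound.

*Upper bound.* By the lower bound, Lemma 7 applies w.h.p. Restrict (14) to vectors supported on the core, add the nonnegative term $\eta\|x\|^2/(2d)$, and minimize over $x$. For every $T$ and $\eta$, this gives
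$$v_m\le-D(z)\le-\min_{|\alpha|,|\beta|,\|u\|\le R_0}D.$$
By Lemma 4(b), for large $T$ the right side is at most $v+\frac\eta2\int x_*^2+\epsilon$ w.h.p. Both $\eta$ and $\epsilon$ are arbitrary.

The formulas for OPT follow from $\mathrm{OPT}=\tau v_m$ at $\bar\gamma=0$. ∎

**Theorem 9.** *Assume (G). Fix $\theta\in(0,1)$ and let $\gamma=\theta\rho(\theta)W_m$. Then, in probability,*
$$\frac{\langle C,X_\gamma\rangle}{\mathrm{OPT}}\to\rho(\theta)=\frac{e^{-\theta\Psi(1-\theta)}}{\Gamma(1-\theta)},\qquad H(X_\gamma)-\ln\big(m(n-1)\big)\to-1-\Psi(1-\theta).$$
*Every fixed positive ratio $\gamma/W_m$ corresponds to exactly one $\theta$.*

*Proof.* The function $\bar\gamma\mapsto v_m(\bar\gamma)$ is concave. At the optimizer $x$, the number
$$\frac1d\sum_jx_j\ln x_j=\ln d-H(X_\gamma)$$
is a supergradient. It therefore lies between the left and right difference quotients of $v_m$. By Theorem 8, these converge to the difference quotients of $v$.

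Differentiate (8), using $(\ln\rho)'=\theta\Psi'(1-\theta)$. This gives $v'(\bar\gamma)=1+\Psi(1-\theta)$, which proves the entropy formula. Finally,
$$\langle C,X_\gamma\rangle/\tau\to v-\bar\gamma v'=e^{-2}\rho(\theta),$$
while $\mathrm{OPT}/\tau\to e^{-2}$. ∎

For the algorithmic consequence, we use the guarantee of [1, Theorem 3 and Section III-B]. Suppose the marginal constraints in (1) have optimal multipliers of Euclidean norm at most $R$, and put $L=m/\gamma$. After $t$ iterations, PD-AAM returns a nonnegative tensor $\hat X$ of unit mass with
$$F(\hat X)-F(X_\gamma)\le\frac{2mLR^2}{t^2},\qquad\Big(\sum_k\|p_k(\hat X)-p_k\|^2\Big)^{1/2}\le\frac{8mLR}{t^2}.\tag{15}$$

**Theorem 10.** *Assume (G) and fix $\epsilon>0$. There are constants $\bar\gamma,K_1>0$ such that the following holds w.h.p. Run PD-AAM with $\gamma=\bar\gamma\tau$ for $t\ge K_1m^{3/2}$ iterations. Solving one linear feasibility problem with $O(m)$ variables and constraints then turns its output into a feasible plan of cost at most $(1+\epsilon)\mathrm{OPT}$.*

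*Proof.* Take $z=(\alpha,\beta,u)$ from Lemma 7. By (14), the vectors
$$\lambda_k(i)=-\tau\langle\beta\ell_k+u_k,a_k(i)\rangle$$
are optimal multipliers for (1). Hence we may take $R\le K\tau\sqrt m$.

Put $\hat x=d\hat X$ and $\Delta=\|\operatorname{res}(\hat x)\|$. Since $\|\ell\|\le K\sqrt m$, (15) gives
$$f(\hat x)\le v_m+Km^3/t^2,\qquad\Delta\le Km^3/t^2.$$
If $\Delta=0$, put $x=\hat x$. Otherwise, Lemma 6 supplies $x^\circ$ with $\operatorname{res}(x^\circ)=-\kappa_0\operatorname{res}(\hat x)/\Delta$. Finding it is the stated feasibility problem. Put
$$x=\frac{\kappa_0\hat x+\Delta x^\circ}{\kappa_0+\Delta}.$$
This vector is feasible. By convexity and $f(x^\circ)\le T_0$, it satisfies $f(x)\le v_m+Km^3/t^2$.

Write $f_{\bar\gamma}$ to display the parameter. By Theorem 8, the cost of $x/d$, divided by $\tau$, is
$$2f_{\bar\gamma}(x)-f_{2\bar\gamma}(x)\le2v(\bar\gamma)-v(2\bar\gamma)+Km^3/t^2+o(1).$$
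As $\bar\gamma\to0$, the quantity $2v(\bar\gamma)-v(2\bar\gamma)$ tends to $e^{-2}$. Choose $\bar\gamma$ small, and then $K_1$ large. ∎

We can now compare these results with the worst-case theory. For additive accuracy $\varepsilon=\epsilon\,\mathrm{OPT}$, the prescription in [1] is $\gamma=\epsilon\,\mathrm{OPT}/(2m\ln n)$. Since
$$\rho(\theta)=1+\frac{\pi^2}{12}\theta^2+O(\theta^3),$$
Theorem 9 shows that, for small $\epsilon$, the relative bias reaches $\epsilon$ only at $\gamma\approx\frac{\sqrt{12\epsilon}}\pi\,\mathrm{OPT}$. This is larger by a factor of order $m\ln n/\sqrt\epsilon$. The regularized plan has entropy $\ln(m(n-1))+O(1)$, far below the worst-case allowance $m\ln n$.

At this accuracy, the first-order bounds of [1], [3], [4] contain the exponentially large factor $\|C\|_\infty/\mathrm{OPT}$. Theorem 10 removes this factor on random instances, although each iteration still reads the whole tensor. For uniform marginals, Theorem 8 shows that the bound of [8] has the correct order, and identifies the true constant.

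## V. Conclusions

For many generic marginals and independent costs, the optimal value of MOT depends on the marginals, to leading order, only through their total entropy and varentropy. After rescaling, the cost and entropy of the regularized plan follow one explicit curve, which is the same for every $n$ and every such family of marginals.

The results are asymptotic in $m$ and give no rate of convergence. They require fixed $n$ and marginals bounded away from zero. Growing $n$, nonuniform lattice marginals, and the transition between the uniform and generic laws remain open.
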